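# Minimax Rates for Agnostic Semiparametric Regression: The Coefficient of the Best Partially Linear Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the coefficient $\theta^*$ of the best predictor of the form $\theta X+h(Z)$ under the squared loss. Here $\theta$ is unconstrained and $h$ ranges over a bounded convex class $\mathcal H$ with a finite entropy integral. We assume that $X$ is a bounded scalar with nondegenerate variance given $Z$, and that the response is subgaussian with a bounded conditional mean. No smoothness of $\mathbb E[X|Z]$ is assumed. If the model is correct, $\theta^*$ can be estimated at the rate $n^{-1/2}$. We show that without a correct model, this rate is attainable up to logarithms if and only if the fat-shattering dimension of $\mathcal H$ is polylogarithmic.

For larger classes the rate is not determined by the entropy. Consider a ball of the Sobolev space $W^{s,q}([0,1]^D)$, with an integer $s>D/\min(q,2)$. When $q=2$, the minimax rate is $n^{-2s/(4s+D)}$. For every other $q$ it is $n^{-s/(2s+D)}$ up to a logarithm, so one coefficient is nearly as hard to estimate as the whole predictor. The lower bounds also apply to testing whether $\theta^*=0$, and they hold under an arbitrarily small fixed amount of misspecification.

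## 1 Introduction

A partially linear model describes a response by $\theta X+h(Z)$, where $\theta$ is a coefficient of interest and $h$ belongs to a large class $\mathcal H$. Its main attraction is that $\theta$ can be estimated at the rate $n^{-1/2}$ although $h$ cannot [Robinson, 1988; Donald and Newey, 1994]. This classical theory assumes that the model is correct.

Huang and Szepesvári [2014] studied the problem without that assumption. They fix a class $\mathcal H$ with a finite entropy integral, leave the linear part unconstrained, and compete with the best predictor $\theta^*X+h^*(Z)$. Under regularity conditions they prove that the fitted linear part is bounded with high probability, and they deduce an excess risk bound. This leaves open whether the main attraction of the model survives: can $\theta^*$ still be estimated at the parametric rate?

When $\mathcal H$ is a finite-dimensional linear space, it can [White, 1980]. We show that for the usual nonparametric classes it cannot. The following table summarizes the rates, all under Assumptions 3.1 and 3.2 below.

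| Convex class $\mathcal H$ | Minimax rate for $\theta^*$ |
|---|---|
| any, with a correct model (known) | $O(n^{-1/2})$ |
| polylogarithmic fat-shattering dimension | at most $n^{-1/2}$ times logarithms, and only for these classes |
| entropy and fat-shattering dimension of order $\varepsilon^{-p}$, $0<p<2$ | between $n^{-2/(4+p)}$ and $n^{-1/(2+p)}$ |
| a reproducing kernel Hilbert ball of that size | $n^{-2/(4+p)}$ |
| Hölder balls, integer-order Sobolev balls with $q\ne2$ and $sq>D$, monotone functions | $n^{-1/(2+p)}$ up to a logarithm |

In the last row, $n^{-1/(2+p)}$ is the rate at which least squares estimates the entire predictor. No debiasing method can therefore gain more than a logarithm there. For Lipschitz and monotone functions on $[0,1]$, we also show that the failure is not caused by asking for uniformity: every estimator fails to be root-$n$ consistent at some fixed distribution.

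All the lower bounds follow from one inequality, Lemma B.1. The projection onto $\mathcal H$ is the gradient of a convex potential. If $\theta^*$ is easy to estimate, then two statistically indistinguishable random perturbations of the regression function have nearly the same mean projection. The difference between their effects on the potential is then nearly additive over independent repetitions. On the other hand, the limited size of $\mathcal H$ forces the potential to grow sublinearly. The argument never computes the projection, which is why it applies to general convex classes.

**Related work.** Gu et al. [2026], Gu [2026] and Hu and Simchi-Levi [2026] determine sharp rates for partially linear models with black-box learners. Their target is the coefficient of a true model. Their bounds contain approximation errors, and their lower bounds choose a worst-case class. Our target is defined by $\mathcal H$ itself, so no approximation error appears, and our lower bounds hold for each given class.

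Work on misspecified shape constraints, such as Fang and Guntuboyina [2019] and Barber and Samworth [2021], concerns the whole projection. Hirano and Porter [2012] show that nondifferentiable parameters have no regular estimators, which does not exclude the rate $n^{-1/2}$.

The hypothesis $\theta^*=0$ says that the linear term does not improve on the best predictor in $\mathcal H$. It is thus a hypothesis of zero variable importance. Williamson et al. [2023] remark that parametric rates are not to be expected for such hypotheses in nonparametric models, and our results quantify this in the present setting. Unlike conditional independence [Shah and Peters, 2020], our hypothesis can be tested consistently.

We use several known techniques: the mixtures of nonparametric testing [Ingster and Suslina, 2003], matching priors for nonsmooth functionals [Lepski et al., 1999; Cai and Low, 2011], and the Fourier form of such priors [Cai and Jin, 2010]. Other borrowed ideas are credited where they are used.

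## 2 Problem Setting and Notation

We observe $n$ independent copies of $(X,Z,Y)\sim P$, where $X$ and $Y$ are real and $Z$ takes values in a measurable space $\mathcal Z$. The risk of $f$ is $L(f)=\mathbb E(Y-f(X,Z))^2$, and $L_n$ is its empirical version.

Let $\mathcal G=\{(x,z)\mapsto\theta x:\theta\in\mathbb R\}$, and let $\mathcal H$ be a convex set of functions of $z$. We write $f^*=\theta^*X+h^*(Z)$ for the minimizer of $L$ over the closure of $\mathcal G+\mathcal H$ in $L^2(P)$. Under our assumptions $\theta^*=\theta^*(P)$ is unique.

For a set $\mathcal Q$ of distributions we define two radii.

- The *estimation radius* $r_n(\mathcal Q)$ is the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\hat\theta-\theta^*|>r)\le1/4$ for all $P\in\mathcal Q$.
- The *testing radius* $t_n(\mathcal Q)$ is the infimum of those $t>0$ for which some possibly randomized test of $\theta^*=0$ against $|\theta^*|\ge t$ has both error probabilities at most $1/4$ throughout $\mathcal Q$.

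Clearly $t_n\le2r_n$. By Lemma A.1, the linear term reduces the optimal risk by an amount between $(\theta^*)^2/2$ and $(\theta^*)^2$. Thus $t_n^2$ is the order of the smallest detectable improvement.

Let $H(u)$ be the supremum, over probability measures $Q$ on $\mathcal Z$, of the logarithm of the least number of closed $L^2(Q)$-balls of radius $u$ that cover $\mathcal H$.

The class *$\varepsilon$-shatters* $z_1,\dots,z_N$ if there are levels $y_i$ such that, for all signs $\sigma_i$, some $h\in\mathcal H$ has $\sigma_i(h(z_i)-y_i)\ge\varepsilon$ for every $i$. The largest such $N$ is $\mathrm{fat}(\varepsilon)$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the relevant $L^2$ norm and inner product, with a subscript $n$ for their empirical versions. Constants $c,C>0$ do not depend on $n$ or $P$ and may change from line to line. Singletons and the suprema that appear are assumed measurable.

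## 3 Assumptions and Results

### 3.1 Assumptions

**Assumption 3.1** (Distribution). $P$ belongs to the set $\mathcal P$ of distributions such that

(i) $|X|\le1$ and $\mathbb E\,\mathrm{Var}(X|Z)\ge1/2$;

(ii) $|\mathbb E[Y|X,Z]|\le2$;

(iii) $\mathbb E[\exp(\lambda(Y-\mathbb E[Y|X,Z]))\,|\,X,Z]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 3.2** (Class). $\mathcal H$ is a nonempty convex set of measurable functions $\mathcal Z\to[-1,1]$, and $\int_0^1\sqrt{H(u)}\,du\le C_H$ for some finite $C_H>0$.

Both assumptions are in force throughout.

The lower bounds use only a small part of $\mathcal P$. Fix $b\in(0,1]$. For a law $Q$ and $h_0\in\mathcal H$, let $\mathcal P_b(Q,h_0)$ consist of the distributions for which

$$Z\sim Q,\qquad X\in\{-1,1\},\qquad |\mathbb E[X|Z]|\le\tfrac12,\qquad |\mathbb E[Y|X,Z]-h_0(Z)|\le b,$$

and $Y-\mathbb E[Y|X,Z]$ is standard normal and independent of $(X,Z)$. Let $\mathcal P_b\subset\mathcal P$ be the union of these sets. Thus $b$ bounds the misspecification in the supremum norm, and it may be as small as we like.

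### 3.2 Results

We start with two baselines, both obtained by known methods. Put
$$\mathcal J(\delta)=\int_0^\delta\sqrt{H(u)+\log(2+1/u)}\,du .$$

**Proposition 3.1.** *The following hold for all large $n$.*

*(i) Let $\mathcal P_{\rm ws}$ be the set of $P\in\mathcal P$ with $\mathbb E[Y|X,Z]\in\mathcal G+\mathcal H$. Then $r_n(\mathcal P_{\rm ws})\le Cn^{-1/2}$.*

*(ii) Let $\delta_n\to0$ be positive and satisfy $\mathcal J(\delta_n)\le\sqrt n\,\delta_n^2$. Then $r_n(\mathcal P)\le C\delta_n$. This is attained by any $f_n$ that minimizes $L_n$ over $\mathcal G+\mathcal H$ to within $\delta_n^2$.*

Our first theorem identifies the classes for which part (i) survives misspecification up to logarithms.

**Theorem 3.2.** *The following are equivalent.*

*(i) $r_n(\mathcal P)=O(n^{-1/2}\log^\gamma n)$ for some $\gamma\ge0$.*

*(ii) $t_n(\mathcal P_b)=O(n^{-1/2}\log^\gamma n)$ for some $\gamma\ge0$.*

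*(iii) $\mathrm{fat}(\varepsilon)=O(\log^\gamma(1/\varepsilon))$ as $\varepsilon\to0$, for some $\gamma\ge0$.*

*Moreover, (ii) with exponent $\gamma$ implies (iii) with exponent $4\gamma+6$.*

We say that $\mathcal H$ has *exponent $p$* if, for some $a,A>0$, we have $H(u)\le Au^{-p}$ for all $u>0$ and $\mathrm{fat}(\varepsilon)\ge a\varepsilon^{-p}$ for all small $\varepsilon$.

**Theorem 3.3.** *If $\mathcal H$ has exponent $p\in(0,2)$, then for all large $n$,*
$$cn^{-2/(4+p)}\le t_n(\mathcal P_b)\le2r_n(\mathcal P)\le Cn^{-1/(2+p)}.$$

The next two theorems show that neither exponent can be improved.

**Theorem 3.4.** *Let $\mathcal H$ be the unit ball of a separable reproducing kernel Hilbert space whose kernel satisfies $k(z,z)\le1$. If $H(u)\le Au^{-p}$ with $p\in(0,2)$, then $r_n(\mathcal P)\le Cn^{-2/(4+p)}$ for all large $n$.*

For an integer $s>D/2$, a ball of $W^{s,2}([0,1]^D)$ has exponent $D/s$ (see Appendix D). Take a ball in the Hilbert norm, small enough to satisfy Assumption 3.2. Its estimation and testing radii are then both of exact order $n^{-2s/(4s+D)}$. Changing the integrability index changes the rate, although it does not change the order of the entropy.

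**Theorem 3.5.** *Let $\mathcal Z=[0,1]^D$, and suppose that one of the following holds.*

*(a) $\mathcal H$ lies between two centered balls of $W^{s,q}$ of positive finite radii, where $q\in[1,\infty]\setminus\{2\}$ and $s>D/\min(q,2)$ is an integer.*

*(b) $\mathcal H$ lies between two such balls of the Hölder space of order $s>D/2$. Order $1$ means Lipschitz.*

*(c) $\mathcal H$ is the class of nondecreasing functions $[0,1]\to[-1,1]$, and $s=D=1$.*

*Then for all large $n$,*
$$c(n\log n)^{-s/(2s+D)}\le t_n(\mathcal P_b)\le2r_n(\mathcal P)\le Cn^{-s/(2s+D)}.$$
*The lower bound holds with $Z$ uniformly distributed.*

Finally, the slow rate can occur at a distribution that does not depend on $n$.

**Theorem 3.6.** *Let $\mathcal H$ consist of the nondecreasing functions, or of the $1$-Lipschitz functions, from $[0,1]$ to $[-1,1]$. Let $\hat\theta_n$ be any sequence of estimators, and let $0<a_n=o((n\log n)^{-1/3})$. Then there is a $P\in\mathcal P$ such that*
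$$\mathbb P(|\hat\theta_n-\theta^*(P)|>a_n)\ge1/5\quad\text{for infinitely many }n.$$

## 4 Conclusions and Future Work

Under our assumptions, the parametric rate for the linear part depends on the model being correct. Without a correct model, the rate is governed by the shape of $\mathcal H$ as well as by its size. Among the Sobolev balls considered here, only the Hilbert ones allow a polynomial improvement on the rate for the whole predictor.

Our hard distributions have a rough $\mathbb E[X|Z]$. Proposition 3.1(i) permits the same roughness, so roughness alone does not cause the slow rates. We have not determined the rates when $\mathbb E[X|Z]$ is smooth. We also leave open the logarithm in Theorem 3.5, the classes that attain $n^{-1/2}$ with no logarithm, and losses other than the squared loss.

## A Appendix

This section contains the elementary facts and the proof of Proposition 3.1. Theorem 3.3 comes next, because its argument is iterated to obtain Theorem 3.2. The remaining lower bounds follow, and the estimator of Theorem 3.4 is constructed last.

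For $P\in\mathcal P$ write $m=\mathbb E[X|Z]$, $V=X-m$ and $\mu=\mathbb E[Y|Z]$. Let $\Pi_{\mathcal H}$ be the projection of $L^2(P_Z)$ onto the closure of $\mathcal H$, and let $h_\theta=\Pi_{\mathcal H}(\mu-\theta m)$. Define the score

$$S_P(\theta)=\mathbb E[X(Y-\theta X-h_\theta(Z))]=\mathbb E[VY]-\theta\,\mathbb EV^2+\langle m,(I-\Pi_{\mathcal H})(\mu-\theta m)\rangle.\tag{1}$$

**Lemma A.1.** *Let $P\in\mathcal P$ and $\ell(\theta)=\inf_{h\in\mathcal H}L(\theta x+h)$. Then*

*(i) $\|\theta X+h(Z)\|^2\ge\theta^2/2$ for every $h\in L^2(P_Z)$;*

*(ii) $|S_P(\theta)|\le|\theta-\theta^*|\le2|S_P(\theta)|$, and in particular $|\theta^*|\le6$;*

*(iii) $(\theta-\theta^*)^2/2\le\ell(\theta)-\ell(\theta^*)\le(\theta-\theta^*)^2$.*

*Proof.* Part (i) holds because $V$ is orthogonal to all functions of $Z$. Next,
$$\ell(\theta)=\mathbb E(Y-\mu-\theta V)^2+\mathrm{dist}^2(\mu-\theta m,\mathcal H),$$
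so $\ell'=-2S_P$. The map $I-\Pi_{\mathcal H}$ is monotone and $1$-Lipschitz. Hence the difference quotients of $-S_P$ lie between $\mathbb EV^2\ge1/2$ and $\mathbb EV^2+\|m\|^2\le1$. Parts (ii) and (iii) follow, using $|S_P(0)|\le3$. ∎

### A.1 The Proof of Proposition 3.1

*Part (i).* We use an affine estimator in the manner of Donoho [1994]. Let $K_n\subset\mathbb R^n$ be the closure of the restriction of $\mathcal H-\mathcal H$ to the sample. It is convex and symmetric. Put $\delta=M/\sqrt n$ and $w=\delta X-\Pi_{K_n}(\delta X)$. For a fixed $h_0\in\mathcal H$, set
$$\hat\theta=\langle w,Y-h_0\rangle_n/\langle w,X\rangle_n,$$
with $\hat\theta=0$ if $w=0$. The projection inequality gives
$$|\langle w,g\rangle_n|+\|w\|_n^2\le\delta\langle w,X\rangle_n\qquad(g\in K_n).$$
Given the covariates, and if $w\ne0$, the bias of $\hat\theta$ is therefore at most $\delta$, and its standard deviation is at most $\delta/(\sqrt n\|w\|_n)$.

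By Hoeffding's inequality, and by Dudley's bound applied conditionally on the $Z_i$, with probability at least $7/8$,
$$2\|w\|_n\ge\langle w,V\rangle_n\ge\delta\langle X,V\rangle_n-\sup_{g\in K_n}\langle g,V\rangle_n\ge\delta/4-C/\sqrt n.$$
For a large constant $M$ this gives $\|w\|_n\ge\delta/16$. Chebyshev's inequality finishes the proof.

*Part (ii).* We localize by convexity, as in van de Geer [2000]. Recall that $L(f)-L(f^*)\ge\|f-f^*\|^2$ on $\mathcal G+\mathcal H$. Choose $f^\circ$ in this class with $L(f^\circ)\le L(f^*)+\delta_n^2$. It is bounded by a constant, by Lemma A.1. Put $\delta=M\delta_n\le1$, where $M\ge5$.

Suppose that $\|f_n-f^\circ\|>\delta$. Then some $f$ on the segment between them has $\|f-f^\circ\|=\delta$ and $L_n(f)\le L_n(f^\circ)+\delta_n^2$. Consequently,
$$(L-L_n)(f)-(L-L_n)(f^\circ)\ge(\delta-\delta_n)^2-2\delta_n^2\ge\delta^2/2.\tag{2}$$

Let $\mathcal D$ be the set of differences $g=f-f^\circ$, $f\in\mathcal G+\mathcal H$, with $\|g\|\le\delta$. By Lemma A.1(i), its members are bounded by $4$, and its uniform entropy is at most $H(u/2)+\log(1+C/u)$.

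The loss difference is $g^2-2(Y-f^\circ)g$. After symmetrization, and conditionally on the covariates, the corresponding process has subgaussian increments with respect to $Cn^{-1/2}\|\cdot\|_n$. The same holds for the process of $g^2$. Let $\bar\delta^2=\mathbb E\sup_{\mathcal D}\|g\|_n^2$. By Dudley's bound and the concavity of $\mathcal J$, the expected supremum of the left side of (2) is at most $Cn^{-1/2}\mathcal J(\bar\delta)$. Likewise, $\bar\delta^2\le\delta^2+Cn^{-1/2}\mathcal J(\bar\delta)$.

Since $n^{-1/2}\mathcal J(u)\le\delta_n\max(u,\delta_n)$, we obtain $\bar\delta\le C\delta$. The expected supremum is thus at most $C\delta^2/M$. For large $M$, Markov's inequality and Lemma A.1(i) give the claim. ∎

## B The Proof of Theorem 3.3

The upper bound is Proposition 3.1(ii), since $\mathcal J(\delta)\le C\delta^{1-p/2}$ for $\delta\le1$. We now set up the lower bound.

A *frame* consists of a law $Q$, a function $h_0\in\mathcal H$, and functions $\psi_1,\dots,\psi_N$ bounded by $1$. The sets $\{\psi_i\ne0\}$ must be disjoint, each of $Q$-measure at most $1/N$. For $x\in\mathbb R^N$ write
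$$\psi x=\sum_ix_i\psi_i,\qquad |x|_q=\Big(\frac1N\sum_i|x_i|^q\Big)^{1/q}.$$
Then $\|\psi x\|\le|x|_2$ and $\|\psi x\|_\infty\le|x|_\infty$.

Let $K$ be the closure of $\mathcal H-h_0$ in $L^2(Q)$, and let $\Pi$ be the projection onto $K$. The potential
$$\Phi(u)=\sup_{h\in K}\big(\langle u,h\rangle-\tfrac12\|h\|^2\big)=\tfrac12\|u\|^2-\tfrac12\mathrm{dist}^2(u,K)$$
is nonnegative, vanishes at $0$, and has gradient $\Pi$. For a law $\nu$ on $\mathbb R$, put $\Phi(\nu)=\mathbb E\Phi(\psi\xi)$, where $\xi\sim\nu^{\otimes N}$.

**Definition 1.** Let $\kappa=1/20$. Let $\nu,\nu'$ be symmetric laws, and let $\sigma^2$ be the larger of their variances. The pair is *$n$-confusable* if the following hold.

(C1) $\sigma\le b/8$, and $\mathbb P(|\xi|_\infty>b/8)\le\kappa$ under both product laws.

(C2) Under both product laws, $\mathrm{Var}f(\xi)\le\kappa^2/n$ for every $f$ that is $1$-Lipschitz with respect to $|\cdot|_2$.

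(C3) The two laws of $(Z_j,(\psi\xi)(Z_j)+g_j)_{j\le n}$ are within $\kappa$ in total variation. Here $\xi$, the $Z_j\sim Q$ and the standard normal $g_j$ are independent.

**Lemma B.1** (Approximate Additivity). *Let $(\nu,\nu')$ be $n$-confusable and let $t=t_n(\mathcal P_b(Q,h_0))$. For every integer $k\ge1$ and every $0<\tau\le b/8$,*
$$\Big|\Phi(\nu)-\Phi(\nu')-\frac{\Phi(\nu^{*k})-\Phi(\nu'^{*k})}{k}\Big|\le2t\tau+2\sigma\max_{0\le j<k}\big(\mathbb E[W_j^2\mathbf 1\{|W_j|>\tau\}]\big)^{1/2},$$
*where $W_j\sim\nu^{*j}*\nu'^{*(k-1-j)}$.*

The next lemma supplies a frame for every class.

**Lemma B.2.** *Suppose that $\mathcal H$ $\varepsilon$-shatters $N$ points, and let $\nu_0$ be uniform on $[-\varepsilon,\varepsilon]$. There is a frame such that, for every $k\ge1$ and with $s^2=k\varepsilon^2$,*

*(i) $\Phi(\nu_0)=\varepsilon^2/6$;*

*(ii) $\Phi(\nu_0^{*k})/s^2\le H(\delta)/N+\delta/s+\delta^2/(2s^2)$ for every $\delta>0$;*

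*(iii) $\nu_0^{*k}$ and the point mass at $0$ are $n$-confusable whenever $N_0\le N\le n\le\kappa^2\sqrt N/s^2$. Here $N_0$ depends only on $b$.*

The two lemmas are proved in Appendices B.1 and B.2.

To deduce the theorem, take $\varepsilon=c_1n^{-2/(4+p)}$ and $N=\lceil a\varepsilon^{-p}\rceil$. For small $c_1$,
$$n\varepsilon^2/\sqrt N\le c_1^{2+p/2}/\sqrt a\le\kappa^2.$$
For large $n$ we also have $N_0\le N\le n$. Thus $\nu_0$ and the point mass at $0$ are $n$-confusable.

Lemma B.2(ii) with $\delta=\varepsilon k^{1/4}$ gives, for a large constant $k$,
$$\frac{\Phi(\nu_0^{*k})}{k\varepsilon^2}\le\frac Aa\,k^{-p/4}+k^{-1/4}+\frac12k^{-1/2}\le\frac1{12}.$$
Apply Lemma B.1 with $\tau=k\varepsilon$, which is at most $b/8$ for large $n$. The tail term vanishes, so $\varepsilon^2/12\le2tk\varepsilon$. Hence $t_n(\mathcal P_b)\ge t\ge\varepsilon/(24k)$. ∎

### B.1 The Proof of Lemma B.1

Let $\xi\sim\nu^{\otimes N}$ and $\xi'\sim\nu'^{\otimes N}$, and define
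$$\Psi(u)=\mathbb E\Phi(u+\psi\xi)-\mathbb E\Phi(u+\psi\xi').$$
Its gradient is $\nabla\Psi(u)=\mathbb E\Pi(u+\psi\xi)-\mathbb E\Pi(u+\psi\xi')$. Since $\Pi$ is $1$-Lipschitz, $\|\nabla\Psi(u)\|\le2\sigma$ for all $u$. The main step is to show that
$$\|\nabla\Psi(u)\|_{L^1(Q)}\le2t\qquad\text{whenever }\|u\|_\infty\le b/8.\tag{3}$$

*Two hypotheses.* Fix such a $u$. Let $m=\frac12\mathrm{sign}\,\nabla\Psi(u)$, with $\mathrm{sign}\,0=1$, and put
$$\Delta=\langle m,\nabla\Psi(u)\rangle=\tfrac12\|\nabla\Psi(u)\|_{L^1(Q)}\le\sigma.$$
For $x\in\mathbb R^N$ and $\beta\in\mathbb R$, define $P_{x,\beta}$ as follows. Draw $Z\sim Q$, draw $X\in\{-1,1\}$ with conditional mean $m(Z)$, and set
$$Y=(h_0+u+\psi x)(Z)+\beta(X-m(Z))+g,$$
where $g$ is an independent standard normal variable. By (1),
$$S_{P_{x,\beta}}(0)=\tfrac34\beta+T(x),\qquad T(x)=\langle m,(I-\Pi)(u+\psi x)\rangle.$$

The null prior takes $x=\xi$ and $\beta=-\frac43T(\xi)$, so that the score is $0$. The alternative prior takes $x=\xi'$ and $\beta=\frac43(\Delta-T(\xi'))$, so that the score is $\Delta$.

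Suppose that $|x|_\infty\le b/8$. Since $0\in K$, we have $|T(x)|\le\frac12\|u+\psi x\|\le b/8$, and hence $|\beta|\le b/3$. The conditional mean of $Y$ is then within $b/4+b/2$ of $h_0$. By (C1), each prior therefore gives mass at least $1-\kappa$ to $\mathcal P_b(Q,h_0)$. On this set, Lemma A.1(ii) gives $\theta^*=0$ under the null and $|\theta^*|\ge\Delta$ under the alternative.

*The mixtures are close.* Both $\xi$ and $\xi'$ are centered, so $\mathbb ET(\xi')-\mathbb ET(\xi)=\Delta$. It follows that $\beta$ has the same mean $\bar\beta$ under the two priors. Since $T$ is $\frac12$-Lipschitz, (C2) gives $\mathrm{Var}\,\beta\le\kappa^2/n$ under both. By Pinsker's inequality,
$$\mathrm{TV}(P_{x,\beta}^{\otimes n},P_{x,\bar\beta}^{\otimes n})\le\sqrt n\,|\beta-\bar\beta|.$$
Replacing $\beta$ by $\bar\beta$ therefore moves each mixture by at most $\kappa$.

After this replacement, the two mixtures arise from the two laws in (C3) through the same Markov kernel: draw $X_j$, and add $(h_0+u)(Z_j)+\bar\beta(X_j-m(Z_j))$ to the response. The original mixtures are thus within $3\kappa$ of each other.

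If $\Delta>t$, some test has total error at most $1/2+2\kappa$ under these mixtures. Every test has total error at least $1-3\kappa$, which is larger. This proves (3).

*Telescoping.* For $x\in\mathbb R^N$, let $x^\circ$ be obtained by setting to zero the entries that exceed $\tau$ in absolute value. Use (3) on the segment from $0$ to $\psi x^\circ$, and the $L^2$ bound on the segment from $\psi x^\circ$ to $\psi x$. This gives
$$|\Psi(\psi x)-\Psi(0)|\le2t\tau+2\sigma|x-x^\circ|_2.$$
If the entries of $x$ are independent copies of $W_j$, then
$$\mathbb E\Psi(\psi x)=\Phi(\nu^{*(j+1)}*\nu'^{*(k-1-j)})-\Phi(\nu^{*j}*\nu'^{*(k-j)}).$$
The sum over $j=0,\dots,k-1$ is $\Phi(\nu^{*k})-\Phi(\nu'^{*k})$. Since $\Psi(0)=\Phi(\nu)-\Phi(\nu')$, averaging over $j$ proves the lemma. ∎

### B.2 The Proof of Lemma B.2

Let $Q$ be uniform on the shattered points, and let the $\psi_i$ be their indicators. The restriction of $\mathcal H$ to these points contains the cube $y+[-\varepsilon,\varepsilon]^N$, where $y$ is the vector of levels. Indeed, for every $w\in\mathbb R^N$, one of the $2^N$ shattering functions satisfies
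$$\sum_iw_i(h(z_i)-y_i)\ge\varepsilon\sum_i|w_i|,$$
so no hyperplane separates a point of the cube from their convex hull. Choose $h_0$ with $h_0(z_i)=y_i$. Then $\psi\xi\in K$ under $\nu_0$, which gives (i).

From now on let the entries of $\xi$ have law $\nu_0^{*k}$. They satisfy $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2s^2/2}$.

For (ii), let $(h_j)$ be the centers of a $\delta$-cover of $K$ of size at most $e^{H(\delta)}$. We have $\min_j\|u-h_j\|\le\mathrm{dist}(u,K)+\delta$ and $\mathrm{dist}(u,K)\le\|u\|$. Therefore
$$\Phi(u)\le\max_j\big(\langle u,h_j\rangle-\tfrac12\|h_j\|^2\big)+\delta\|u\|+\delta^2/2.$$
Also,
$$\mathbb E\exp\big(Ns^{-2}(\langle\psi\xi,h_j\rangle-\tfrac12\|h_j\|^2)\big)\le1.$$
At $u=\psi\xi$ the expected maximum is thus at most $s^2H(\delta)/N$. Together with $\mathbb E\|\psi\xi\|\le s$, this gives (ii).

The hypotheses of (iii) imply $s^2\le N^{-1/2}$, so (C1) holds for large $N$ by the subgaussian tail bound. The Poincaré constant of $\nu_0$ is at most $\varepsilon^2$. Poincaré constants are subadditive under convolution and are preserved under products. The variance in (C2) is therefore at most $s^2/N\le\kappa^2/n$.

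For (C3), condition on the $Z_j$. Let $n_i$ count the visits to $z_i$, and put $v=s^4\sum_in_i^2$. If $v\le1/2$, then with $\tilde\xi$ an independent copy of $\xi$, the $\chi^2$-divergence from pure noise satisfies
$$1+\chi^2=\prod_i\mathbb Ee^{n_i\xi_i\tilde\xi_i}\le\prod_i(1-n_i^2s^4)^{-1/2}\le e^v\le1+2v.$$
Hence the conditional total variation is at most $\sqrt{2v}$, and this bound is trivial when $v>1/2$. Since $\mathbb E\sum_in_i^2\le2n^2/N$, its expectation is at most $2s^2n/\sqrt N\le\kappa$. ∎

## C The Proof of Theorem 3.2

Statement (i) implies (ii) because $t_n(\mathcal P_b)\le2r_n(\mathcal P)$.

For classes bounded by $1$, Theorem 1 of Mendelson and Vershynin [2003] states that
$$H(u)\le C\,\mathrm{fat}(cu)\log(2/u)\qquad(0<u<1)$$
with absolute constants. Under (iii), Proposition 3.1(ii) therefore applies with $\delta_n=Cn^{-1/2}\log^{(\gamma+1)/2}n$. This gives (i).

Now assume (ii). Suppose that $\mathcal H$ $\varepsilon$-shatters $N$ points, where $\varepsilon\le1/2$. We may assume that $N$ exceeds any given constant. Use the frame of Lemma B.2 and put
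$$\nu_j=\nu_0^{*2^j},\qquad s_j^2=2^j\varepsilon^2,\qquad F_j=\Phi(\nu_j)/s_j^2.$$
Then $F_0=1/6$. Assumption 3.2 gives $H(\delta)\le C_H^2/\delta^2$. By Lemma B.2(ii) with $\delta=s_j/48$, there is a constant $C_1$ such that $F_j\le1/12$ whenever $s_j^2\ge C_1/N$.

Let $j_*$ be the first index with $s_j^2\ge C_1/N$. Then $1\le j_*\le C\log(1/\varepsilon)$ and $N<C_1/\varepsilon^2$.

For $j<j_*$, take $n=\lfloor\kappa^2\sqrt N/s_j^2\rfloor$. Then $N\le n\le C\varepsilon^{-3}$. Thus $\nu_j$ and the point mass at $0$ are $n$-confusable, and (ii) gives
$$t_n(\mathcal P_b)\le Cs_jN^{-1/4}\log^\gamma(1/\varepsilon).$$

Apply Lemma B.1 with $k=2$ and $\tau=2s_j\sqrt{\log N}\le b/8$. For $W\sim\nu_j$, the Cauchy–Schwarz inequality and the subgaussian tail give $\mathbb E[W^2\mathbf 1\{|W|>\tau\}]\le Cs_j^2/N$. After division by $s_j^2$, the lemma yields
$$|F_j-F_{j+1}|\le CN^{-1/4}\log^{\gamma+1/2}(1/\varepsilon).$$
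Summing over $j<j_*$ gives $1/12\le CN^{-1/4}\log^{\gamma+3/2}(1/\varepsilon)$. Hence $N\le C\log^{4\gamma+6}(1/\varepsilon)$. ∎

## D The Proof of Theorem 3.5

All three classes satisfy $H(u)\le Cu^{-D/s}$. For Sobolev balls with $sq>D$, this holds even in the supremum norm [Birman and Solomjak, 1967]. For Hölder and monotone classes, see Theorems 2.7.1 and 2.7.5 of van der Vaart and Wellner [1996]. The upper bound follows from Proposition 3.1(ii).

The lower bound uses the fact that these classes treat dense and sparse perturbations of equal energy differently. Given a frame and $h\in K$, write $c_i(h)=N\langle\psi_i,h\rangle$.

**Proposition D.1.** *Fix $Q$, $h_0$, an integer $D\ge1$ and $a,A,p>0$. For every $N=M^D$, $M\in\mathbb N$, put $\varepsilon=aN^{-1/p}$, and suppose that there is a frame with*
$$\|\psi_i\|^2\ge\frac1{AN}\quad(i\le N),\qquad|c(h)|_1\le A\varepsilon\quad(h\in K).\tag{4}$$
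*Suppose also that one of the following holds for all these $N$, with $q$ fixed.*

*(S1) $\psi x\in K$ whenever $|x|_\infty\le\varepsilon$, and $|c(h)_+|_q\le A\varepsilon$ on $K$, where $2<q<\infty$.*

*(S2) $\psi x\in K$ whenever $|x|_q\le\varepsilon$, where $1\le q<2$.*

*Then $t_n(\mathcal P_b(Q,h_0))\ge c(n\log n)^{-1/(2+p)}$ for all large $n$.*

We first verify these hypotheses, with $p=D/s$ and $a$ small.

In cases (a) and (b), let $Q$ be uniform and $h_0=0$. Take a smooth nonzero $\chi\ge0$ with compact support in $(0,1)^D$, scaled so that $|\partial_1^{\lceil s\rceil}\chi|\le1$. Let the $\psi_i$ be the copies of $\partial_1^{\lceil s\rceil}\chi$ shrunk to the $N$ cubes of side $1/M$.

The Sobolev norm of $\psi x$ is at most $CM^s|x|_q$, and its Hölder norm is at most $CM^s|x|_\infty$. This also shows that $\mathrm{fat}(\varepsilon)\ge c\varepsilon^{-D/s}$ for small $\varepsilon$, including when $q=2$.

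In the Sobolev case, $s$ integrations by parts give
$$|c_i(h)|\le CM^{-s}N\int_{\text{cube }i}|\partial_1^sh|,$$
so $|c(h)|_q\le CM^{-s}$. In the Hölder case, $\psi_i$ is orthogonal to polynomials of degree less than $\lceil s\rceil$, and Taylor's theorem gives $|c(h)|_\infty\le CM^{-s}$. Thus (4) holds. We also have (S2) for Sobolev classes with $q<2$, and (S1) in the remaining cases.

In case (c), use the same $\psi_i$ with $s=D=1$, and take $h_0(z)=z$. Let $\chi_i$ be the corresponding copy of $\chi$. For $h\in\mathcal H$,
$$c_i(h-h_0)=\int\chi_i\,dz-\int\chi_i\,dh.$$
Hence $c_i\le C/N$ and $|c|_1\le C/N$. Moreover, $h_0+\psi x\in\mathcal H$ when $|x|_\infty\le a/N$. So (4) and (S1) hold, and the theorem follows. ∎

For the monotone and Lipschitz classes on $[0,1]$, the same verification works when $Q$ is uniform on any fixed subinterval. We use this in Appendix E.

### D.1 The Proof of Proposition D.1

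We need the following lemma, which is proved in Appendix D.2. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Lemma D.2.** *Let $\nu_0,\nu_0'$ be symmetric compactly supported laws with equal variances, and let $\eta>0$. There are symmetric laws $\nu,\nu'$ and constants $\omega,C>0$ such that*

*(i) $\mathcal W_2(\nu,\nu_0)\le\eta$ and $\mathcal W_2(\nu',\nu_0')\le\eta$;*

*(ii) the characteristic functions of $\nu$ and $\nu'$ agree on $[-\omega,\omega]$;*

*(iii) both laws have densities between $C^{-1}e^{-|x|^{2/3}}$ and $Ce^{-|x|^{2/3}}$;*

*(iv) for $N\ge2$, under both product laws, $\mathrm{Var}f(\xi)\le C(\log N)/N$ for every $f$ that is $1$-Lipschitz with respect to $|\cdot|_2$.*

*Step 1: two laws that the class separates.* Define
$$d_N(\nu)=\varepsilon^{-1}\big(\mathbb E\,\mathrm{dist}^2(\varepsilon\psi\xi,K)\big)^{1/2},\qquad\xi\sim\nu^{\otimes N}.$$
Coupling the coordinates shows that $d_N$ is $1$-Lipschitz with respect to $\mathcal W_2$.

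Let $\nu_0$ be uniform on $\{-\alpha,\alpha\}$. Let $\nu_0'$ put mass $1/(2R^2)$ on each of $\pm\alpha R$, and the rest on $0$. The two variances are equal.

Under (S1), take $\alpha=1$, so that $d_N(\nu_0)=0$. For $\xi$ drawn from $\nu_0'$, let $I=\{i:\xi_i=R\}$ and $\pi=|I|/N$. For $h\in K$, Hölder's inequality gives
$$\sqrt\pi\,\|\varepsilon\psi\xi-h\|\ge\Big\langle\sum_{i\in I}\psi_i,\ \varepsilon\psi\xi-h\Big\rangle\ge\varepsilon R\pi/A-A\varepsilon\pi^{1-1/q}.$$
Since $\pi\to1/(2R^2)$ in probability,
$$\liminf_Nd_N(\nu_0')\ge\frac1{\sqrt2A}-A(2R^2)^{1/q-1/2},$$
which is positive for large $R$.

Under (S2), take $\alpha=A(A+1)$. For $\xi$ drawn from $\nu_0$ and $h\in K$, (4) gives
$$\|\varepsilon\psi\xi-h\|\ge\langle\psi\xi/\alpha,\ \varepsilon\psi\xi-h\rangle\ge\varepsilon\alpha/A-A\varepsilon=\varepsilon.$$
So $d_N(\nu_0)\ge1$. Under $\nu_0'$, we have $|\xi|_q\to\alpha R^{1-2/q}$ in probability, and this limit is below $1$ for large $R$. As $\xi$ is bounded, $d_N(\nu_0')\to0$.

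In both cases $\liminf_N|d_N(\nu_0)-d_N(\nu_0')|\ge4\eta$ for some $\eta>0$. Fix $\nu,\nu'$ from Lemma D.2, and let $\nu_\varepsilon,\nu'_\varepsilon$ be these laws scaled by $\varepsilon$. Their variances are equal by (ii). Hence, for large $N$,
$$|\Phi(\nu_\varepsilon)-\Phi(\nu'_\varepsilon)|=\tfrac12\varepsilon^2|d_N(\nu)^2-d_N(\nu')^2|\ge\eta^2\varepsilon^2/2.\tag{5}$$

*Step 2: confusability.* Let $c_2$ be a small constant, and take the smallest $N=M^D$ with $\varepsilon^2\le c_2N/(n\log n)$. Then
$$N\asymp(n\log n)^{p/(2+p)},\qquad\varepsilon\asymp(n\log n)^{-1/(2+p)}.$$
For large $n$, (C1) follows from (iii). For small $c_2$, (C2) follows from (iv).

For (C3), condition on the $Z_j$. By Chernoff's bound, with probability tending to one, $v_i=\sum_j\psi_i(Z_j)^2\le2n/N$ for every $i$. Observations in different cells $\{\psi_i\ne0\}$ are conditionally independent. If $v_i>0$, cell $i$ has a sufficient statistic distributed as $\xi_i+N(0,1/(\varepsilon^2v_i))$, with $\xi_i\sim\nu$ or $\nu'$. Its noise variance is at least $\sigma_*^2=(\log n)/(2c_2)$.

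Each cell therefore contributes at most the total variation between $\nu*N(0,\sigma_*^2)$ and $\nu'*N(0,\sigma_*^2)$. By (ii) and Fourier inversion, their densities differ by at most $Ce^{-\omega^2\sigma_*^2/2}$. This is at most $Cn^{-3}$ when $c_2$ is small. Integrating over $[-n,n]$, and using Chebyshev's inequality outside, bounds the total variation by $C(\log n)/n^2$. The sum over the $N\le n$ cells tends to zero, which proves (C3).

*Step 3: sublinear growth.* Let $W$ be a sum of at most $k$ independent variables, each with law $\nu$ or $\nu'$. Then $\mathbb EW^4\le Ck^2$, and so
$$\mathbb E[W^2\mathbf 1\{|W|>y\}]\le Ck^2/y^2.\tag{6}$$
We also have $\Phi(u+v)\le\sup_{h\in K}\langle u,h\rangle+\|v\|^2/2$. Let $u$ contain the coordinates of size at most $\varepsilon k^{3/4}$, and let $v$ contain the others. Then (4) and (6) give
$$0\le\Phi(\nu_\varepsilon^{*k}),\ \Phi(\nu_\varepsilon'^{*k})\le C\varepsilon^2k^{3/4}.$$

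Apply Lemma B.1 with $\tau=\varepsilon k^2$. Together with (5) and (6), it gives
$$\eta^2\varepsilon^2/2\le C\varepsilon^2k^{-1/4}+2t\varepsilon k^2+C\varepsilon^2/k.$$
Choose $k$ to be a large constant. Then $\tau\le b/8$ for large $n$, and we obtain $t\ge c\varepsilon$. ∎

### D.2 The Proof of Lemma D.2

Following Ingham [1934], define the even entire function
$$w(z)=\frac{\sin6z}{\pi z}\prod_{j\ge1}\frac{\sin(j^{-5/4}z)}{j^{-5/4}z}.$$
Since $\sum_jj^{-5/4}\le5$, its Fourier transform is the convolution of $\mathbf 1_{[-6,6]}$ with a probability measure on $[-5,5]$. The transform therefore equals $1$ on $[-1,1]$.

For $|\mathrm{Im}\,z|\le1$ and $y>0$, we have $|\sin(yz)/(yz)|\le e^y\min(1,1/|yz|)$. Using the factors with $j\le(|z|/e)^{4/5}$, we get $|w(z)|\le C\exp(-c|z|^{4/5})$ on this strip. Cauchy's estimate gives a bound of the same form for $w'''$ on the real line.

For $0<\omega\le1$ put
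$$E(x)=\int\omega\,w(\omega(x-y))\,(\nu_0-\nu_0')(dy).$$
The moments of $\nu_0$ and $\nu_0'$ agree up to order two. Taylor's theorem therefore gives $|E(x)|\le C\omega^4\exp(-c|\omega x|^{4/5})$, and so $\int(1+x^2)|E|\le C\omega$. Moreover, $E$ is even, $\int E=0$, and the Fourier transform of $\nu_0-\nu_0'-E$ vanishes on $[-\omega,\omega]$.

Let $\upsilon$ be uniform on $[-\omega,\omega]$, and let $\rho(x)=e^{-|x|^{2/3}}$. Define $\nu$ and $\nu'$ by normalizing
$$(\nu_0+E_-)*\upsilon+\omega\rho\qquad\text{and}\qquad(\nu_0'+E_+)*\upsilon+\omega\rho.$$
These measures have equal mass, and their difference is $(\nu_0-\nu_0'-E)*\upsilon$. This gives (ii). As $\omega\to0$ they converge to $\nu_0$ and $\nu_0'$, weakly and in second moment, which gives (i) for small $\omega$. Fix such an $\omega$. Then (iii) holds because $4/5>2/3$.

For (iv), let $\varrho$ be the density of either law, and let $\bar F(x)=\int_x^\infty\varrho$. By (iii), $\bar F(x)\le C(1+x)^{1/3}\varrho(x)$ for $x\ge0$. For a Lipschitz $g$ with $g(0)=0$,
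$$\int_0^\infty g^2\varrho=\int_0^\infty2gg'\bar F\le C\Big(\int_0^\infty g^2\varrho\Big)^{1/2}\Big(\int_0^\infty(1+x)^{2/3}g'^2\varrho\Big)^{1/2}.$$
By symmetry, $\mathrm{Var}\,g(\xi_1)\le C\,\mathbb E[(1+|\xi_1|)^{2/3}g'(\xi_1)^2]$ for every Lipschitz $g$.

A function $f$ as in (iv) satisfies $\sum_i(\partial_if)^2\le1/N$ almost everywhere. The Efron–Stein inequality and (iii) now give
$$\mathrm{Var}f(\xi)\le\frac CN\,\mathbb E\max_i(1+|\xi_i|)^{2/3}\le\frac{C\log N}N.\qquad∎$$

## E The Proof of Theorem 3.6

We place hard problems on a sequence of disjoint intervals. For $j\ge1$, let $I_j=[4^{-j},2\cdot4^{-j}]$, let $Q_j$ be uniform on $I_j$, and let $b_j=4^{-j}/8$. Take $h_0(z)=z$ for the monotone class and $h_0=0$ for the Lipschitz class. A mixture of members of $\mathcal P$ that live on distinct intervals again belongs to $\mathcal P$. We use two observations.

*Scores add.* Let $P=\sum_jw_jR_j$ be a finite mixture, where $R_j\in\mathcal P$ has $Z\sim Q_j$. Suppose that $|\mathbb E_{R_j}[Y-\theta X|Z]-h_0(Z)|\le2b_j$ for every $j$. Then
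$$S_P(\theta)=\sum_jw_jS_{R_j}(\theta).\tag{7}$$
Indeed, the projection $h_\theta$ for $R_j$ can be clipped to $h_0(I_j)+[-2b_j,2b_j]$ without increasing its error. Since $2b_j+2b_l\le\mathrm{dist}(I_j,I_l)$ for $j\ne l$, the clipped pieces extend to a single member of $\mathcal H$. This member is the projection for $P$.

*Continuity.* If $P$, $R$ and $P'=(1-\eta)P+\eta R$ belong to $\mathcal P$, then
$$|\theta^*(P')-\theta^*(P)|\le C_2\sqrt\eta.\tag{8}$$
This follows from Lemma A.1(iii), because the two profile risks differ by at most $C\eta$ on $[-6,6]$.

Let $P_1\in\mathcal P_{b_1}(Q_1,h_0)$ have regression function $h_0$, so that $\theta^*(P_1)=0$. Given $P_j$, write $\theta_j=\theta^*(P_j)$. Choose $\eta_j\in(0,1)$ with $C_2\sqrt{\eta_j}\le b_{j+1}/2$. For $R\in\mathcal P_{b_{j+1}}(Q_{j+1},h_0)$, let $\tilde R$ be the law of $(X,Z,Y+\theta_jX)$ under $R$, and consider
$$P_{j+1}=(1-\eta_j)P_j+\eta_j\tilde R.$$

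By (8), $|\theta_l-\theta_i|\le b_{i+1}$ for $l\ge i$, however the laws $R$ are chosen. All these mixtures thus belong to $\mathcal P$, and (7) applies at $\theta_j$ to both $P_j$ and $P_{j+1}$. It gives $S_{P_{j+1}}(\theta_j)=\eta_jS_R(0)$. By Lemma A.1(ii), $\theta_{j+1}=\theta_j$ if $\theta^*(R)=0$, and in general
$$|\theta_{j+1}-\theta_j|\ge\eta_j|\theta^*(R)|/2.$$

A sample of size $n$ from $P_{j+1}$ can be simulated from one from $R$. Suppose that, for every $R$, the estimator $\hat\theta_n$ is within $2a_n$ of $\theta_{j+1}$ with probability at least $3/4$. Rejecting when $|\hat\theta_n-\theta_j|>2a_n$ then shows that
$$t_n(\mathcal P_{b_{j+1}}(Q_{j+1},h_0))\le10a_n/\eta_j.$$
For large $n$ this contradicts Proposition D.1 with $p=1$. We can therefore choose $n_j\ge j$ and $R$ so that, under $P_{j+1}$,
$$\mathbb P(|\hat\theta_{n_j}-\theta_{j+1}|>2a_{n_j})>1/4.$$

Choose all later weights so small that $\bar\eta_j=\sum_{l>j}\eta_l$ satisfies $n_j\bar\eta_j\le1/20$ and $C_2\sqrt{\bar\eta_j}\le a_{n_j}$. The $P_j$ converge in total variation to some $P\in\mathcal P$. This limit is a mixture of $P_{j+1}$ with a member of $\mathcal P$ of weight at most $\bar\eta_j$. By (8), under $P$,
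$$\mathbb P(|\hat\theta_{n_j}-\theta^*(P)|>a_{n_j})\ge1/4-1/20=1/5$$
for every $j$. ∎

## F The Proof of Theorem 3.4

For a Hilbert ball, the constraint acts through a single Lagrange multiplier. We estimate the multiplier on one half of the sample, and the corresponding ridge coefficient on the other half. Put $\delta=n^{-2/(4+p)}$.

Let $\mathcal K$ be the Hilbert space. In this section, norms and inner products are those of $\mathbb R\oplus\mathcal K$. Let $J$ be the projection onto $\mathcal K$, and define
$$\phi=(X,k(Z,\cdot)),\qquad\Sigma=\mathbb E[\phi\otimes\phi],\qquad A_\lambda=\Sigma+\lambda J.$$
Then $\|\phi\|^2\le2$. By Lemma A.1(i),
$$\langle v,A_\lambda v\rangle\ge\theta^2/2+\lambda\|h\|^2\qquad\text{for }v=(\theta,h).\tag{9}$$

The minimizer of $L(v)+\lambda\|Jv\|^2$ is $v_\lambda=(\theta_\lambda,h_\lambda)=A_\lambda^{-1}\mathbb E[Y\phi]$. Put $M(\lambda)=\|h_\lambda\|^2$. From $\langle v_\lambda,A_\lambda v_\lambda\rangle\le\mathbb EY^2\le5$ we get $\theta_\lambda^2\le10$ and $\lambda M(\lambda)\le5$. Differentiation gives
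$$M'(\lambda)=-2\langle Jv_\lambda,A_\lambda^{-1}Jv_\lambda\rangle.$$

Eliminating $\theta$ shows that $h_\lambda=(T+\lambda)^{-1}y$ for some $T\succeq0$ and $y$ that do not depend on $\lambda$. By the spectral theorem, $M$ is a nonnegative mixture of the functions $(x+\lambda)^{-2}$, $x\ge0$. Hence $M$ is convex and nonincreasing, while $\lambda^2M(\lambda)$ and $\lambda^3|M'(\lambda)|$ are nondecreasing.

Let $\lambda^*=\inf\{\lambda>0:M(\lambda)\le1\}\le5$, and define
$$\Gamma(\lambda)=(\lambda^*-\lambda)(M(\lambda)-1)\ge0.$$

**Lemma F.1.** *For every $\lambda>0$, $(\theta_\lambda-\theta^*)^2\le2\Gamma(\lambda)$. If also $\lambda\ge\lambda^*/4$, then*
$$M(\lambda)\le16,\qquad|\lambda-\lambda^*|\,|M'(\lambda)|\le64|M(\lambda)-1|.\tag{10}$$

*Proof.* A constrained minimizer $v^*$ exists by weak compactness. We have
$$L(v^*)\le L(v_\lambda)+\lambda^*(M(\lambda)-1).$$
If $\lambda^*=0$, this holds because $v_\lambda$ is feasible. If $\lambda^*>0$, it holds because $M(\lambda^*)=1$ and $v_{\lambda^*}$ minimizes its penalized risk. Thus
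$$\langle v^*-v_\lambda,A_\lambda(v^*-v_\lambda)\rangle=L(v^*)+\lambda\|Jv^*\|^2-L(v_\lambda)-\lambda M(\lambda)\le\Gamma(\lambda),$$
and (9) gives the first claim.

For $\lambda\ge\lambda^*$, convexity gives $1-M(\lambda)\ge(\lambda-\lambda^*)|M'(\lambda)|$. For $\lambda^*/4\le\lambda<\lambda^*$, we have $M(\lambda)\le(\lambda^*/\lambda)^2$ and
$$M(\lambda)-1\ge(\lambda^*-\lambda)|M'(\lambda^*)|\ge(\lambda^*-\lambda)|M'(\lambda)|/64.\qquad∎$$

**Lemma F.2.** *Let $\delta^2\le\lambda\le7$ and $cn/\log n\le m\le n$, with $n$ large. From $4m$ observations one can construct $\hat\theta_\lambda$ and $\hat M$ such that*
$$\mathbb E(\hat\theta_\lambda-\theta_\lambda)^2\le C(1+M(\lambda))/m,$$
$$\big(\mathbb E(\hat M-M(\lambda))^2\big)^{1/2}\le C(1+M(\lambda))\Big(\sqrt{|M'(\lambda)|/m}+\lambda^{-1-p/4}/m\Big).$$

The proof is in Appendix F.1.

*The estimator.* Consider the grid $\lambda_j=j\delta^2$, $1\le j\le\lceil6/\delta^2\rceil$. For each $j$, split the first half of the sample into $\lceil C\log(j+1)\rceil$ equal groups, discarding any remainder. Let $\hat M_j$ be the median of the group estimates of $M(\lambda_j)$.

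By Chebyshev's and Hoeffding's inequalities, the median is within twice the root mean square bound except with probability $1/(8(j+1)^2)$. We have $\delta^{2+p/2}=1/n$ and $(\log n)/n=o(\delta^2)$, and $j^{-p/4}\log(j+1)$ is bounded. Hence, with probability at least $7/8$, for all $j$,
$$|\hat M_j-M(\lambda_j)|\le C_0(1+M(\lambda_j))\Big(\delta\sqrt{|M'(\lambda_j)|}+\delta^2/\lambda_j\Big).\tag{11}$$

Call $\lambda_j$ *accepted* if $\hat M_j\ge1-C_1\delta^2/\lambda_j$, where $C_1=(68C_0)^2+17C_0$. Let $\hat\lambda$ be the largest accepted grid point, or $\lambda_1$ if there is none. The estimator is $\hat\theta_{\hat\lambda}$, computed from the second half of the sample.

We show that (11) implies $\hat\lambda\ge\lambda^*/4$ and $\Gamma(\hat\lambda)\le C\delta^2$.

*Step 1: $\hat\lambda\ge\lambda^*/4$.* This is clear if $\lambda^*<4\delta^2$. Otherwise there is a grid point $\lambda\in[\lambda^*/4,\lambda^*/2]$. At this point (10) gives $|M'|\le64(M-1)/\lambda$, so the right side of (11) is at most
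$$17C_0\big(8\delta\sqrt{(M-1)/\lambda}+\delta^2/\lambda\big)\le M-1+C_1\delta^2/\lambda.$$
The point is therefore accepted.

*Step 2: wrong decisions have small $\Gamma$.* Let $\lambda\ge\lambda^*/4$ be a grid point. Suppose that it is accepted with $\lambda\ge\lambda^*$, or rejected with $\lambda\le\lambda^*$. Then (11) gives
$$|M(\lambda)-1|\le C\big(\delta\sqrt{|M'(\lambda)|}+\delta^2/\lambda\big).$$
Multiply by $|\lambda-\lambda^*|\le3\lambda$ and use (10). This gives $\Gamma(\lambda)\le C(\delta\sqrt{\Gamma(\lambda)}+\delta^2)$, and so $\Gamma(\lambda)\le C\delta^2$.

*Step 3: the selected point.* If $\hat\lambda\ge\lambda^*$, then either Step 2 applies, or $\hat\lambda=\delta^2$ and $\Gamma(\hat\lambda)\le\delta^2$. If $0<\lambda^*-\hat\lambda\le2\delta^2$, then $\Gamma(\hat\lambda)\le30\delta^2$.

In the remaining case, $\lambda^+=\hat\lambda+\delta^2$ is a rejected grid point below $\lambda^*$, so Step 2 applies to it. Moreover, $\lambda^*-\hat\lambda\le2(\lambda^*-\lambda^+)$ and
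$$M(\hat\lambda)-1\le(\lambda^*-\hat\lambda)|M'(\hat\lambda)|\le128(\lambda^*-\lambda^+)|M'(\lambda^*)|\le128(M(\lambda^+)-1).$$
Thus $\Gamma(\hat\lambda)\le256\,\Gamma(\lambda^+)\le C\delta^2$.

Lemma F.1 now gives $|\theta_{\hat\lambda}-\theta^*|\le C\delta$ and $M(\hat\lambda)\le16$. By Lemma F.2, the second half estimates $\theta_{\hat\lambda}$ to within $Cn^{-1/2}$ with conditional probability at least $7/8$. This proves the theorem. ∎

### F.1 The Proof of Lemma F.2

We use averaged stochastic gradient descent, with a covariance argument in the style of Bach and Moulines [2013] and Jain et al. [2017]. The squared norm is estimated from two independent runs, as is usual for quadratic functionals [Bickel and Ritov, 1988]. Write $A=A_\lambda$.

*Effective dimension.* Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma_Z=\mathbb E[k(Z,\cdot)\otimes k(Z,\cdot)]$. If $\sigma_j>0$, then $\mathcal H$ contains a $j$-dimensional $L^2(P_Z)$-ball of radius $\sqrt{\sigma_j}$. Therefore $H(\sqrt{\sigma_j}/2)\ge j\log2$, which gives $\sigma_j\le Cj^{-2/p}$.

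Let $\Sigma_0=1\oplus\Sigma_Z$. Lemma A.1(i) and $|X|\le1$ give $\Sigma_0/8\preceq\Sigma\preceq2\Sigma_0$. Hence
$$\mathrm{tr}(\Sigma A^{-1})\le16\Big(1+\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\Big)\le C\lambda^{-p/2}.\tag{12}$$

*The iteration.* Let $\eta=1/9$ and $F_0=0$, and set
$$F_t=F_{t-1}+\eta\big[(Y_t-\langle F_{t-1},\phi_t\rangle)\phi_t-\lambda JF_{t-1}\big],\qquad\bar F=\frac1m\sum_{t=m+1}^{2m}F_t.$$
The operator $R=I-\eta A$ satisfies $0\preceq R\preceq I$, and
$$F_t=RF_{t-1}+\eta\,\mathbb E[Y\phi]+\eta\zeta_t$$
for martingale differences $\zeta_t$. Thus $\mathbb EF_t=(I-R^t)v_\lambda$, which has norm at most $\|v_\lambda\|$. By (9), and because $m\delta^2$ grows polynomially in $n$,
$$\|\mathbb E\bar F-v_\lambda\|\le e^{-\eta m\min(\lambda,1/2)}\|v_\lambda\|\le n^{-2}\|v_\lambda\|.\tag{13}$$

*Covariance.* Put $B=20+8\|v_\lambda\|^2\le100(1+M(\lambda))$. We show by induction that
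$$\mathbb E[\zeta_t\otimes\zeta_t]\preceq B\Sigma,\qquad\mathrm{Cov}(F_t)\preceq\eta BI.$$
The second bound at time $t-1$ implies
$$\mathbb E[(Y_t-\langle F_{t-1},\phi_t\rangle)^2\,|\,X_t,Z_t]\le10+4\|v_\lambda\|^2+2\eta B\le B,$$
which gives the first bound at time $t$. In turn,
$$\mathrm{Cov}(F_t)\preceq\eta^2B\sum_{i\ge0}R^iAR^i\preceq\eta BI.$$

We can write $\bar F-\mathbb E\bar F=m^{-1}\sum_{j\le2m}W_j\zeta_j$, where $W_j=\eta\sum_{t=\max(j,m+1)}^{2m}R^{t-j}$. Each $W_j$ commutes with $A$ and satisfies $0\preceq W_j\preceq A^{-1}$. Let $\Omega=\mathrm{Cov}(\bar F)$ and $G=A^{1/2}\Omega A^{1/2}$. Using $\Sigma\preceq A$ and (12), we obtain
$$\|G\|_{\rm op}\le2B/m,\qquad\mathrm{tr}\,G\le CB\lambda^{-p/2}/m.\tag{14}$$

*The two estimates.* Let $\hat\theta_\lambda$ be the first coordinate of $\bar F$. For $e=(1,0)$, (9) gives $\langle e,A^{-1}e\rangle\le2$. By (14), the variance of $\hat\theta_\lambda$ is at most $4B/m$. Together with (13), this proves the first claim.

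Let $\bar F'$ be an independent copy of $\bar F$, and put $\hat M=\langle J\bar F,J\bar F'\rangle$. With $\bar h=J\,\mathbb E\bar F$, we have $\mathbb E\hat M=\|\bar h\|^2$. By (13), this is within $Bn^{-2}$ of $M(\lambda)$. Since $\lambda J\preceq A$,
$$\mathrm{Var}\,\hat M=2\langle\bar h,\Omega\bar h\rangle+\mathrm{tr}(J\Omega J\Omega)\le2\|G\|_{\rm op}\langle\bar h,A^{-1}\bar h\rangle+\lambda^{-2}\|G\|_{\rm op}\,\mathrm{tr}\,G.$$
Finally, (13), the bound $\|A^{-1}\|_{\rm op}\le n$ and the formula for $M'$ give
$$\langle\bar h,A^{-1}\bar h\rangle\le|M'(\lambda)|+Bn^{-3}.$$
Substituting this and (14) proves the second claim. ∎
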